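# Sampled CVaR Constraints and Their Robust Limit: A Short Proof of the Anderson–Xu–Zhang Theorem, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The final theorem of Anderson, Xu and Zhang (2014) concerns the sample average approximation of a problem with a conditional value at risk (CVaR) constraint. It gives exponential bounds on the probability that a sampled solution is far from the true solutions and, for confidence levels near 1, far from the robust solutions. We derive both bounds from one finite covering argument and Chernoff's inequality, without a uniform large deviation theorem or any stability theory. For the second bound we need only continuous data, a compact decision set and a robustly feasible point. For the first we also assume convexity and exponential moments, and we exclude at most one confidence level. No level is excluded if the losses have no atoms or the robust problem has a Slater point. Under the original hypotheses, we show that the first bound is false at an excluded level. Our proof therefore covers every case in which the original statement is true.

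*Key words:* CVaR approximation; robust feasibility; sample average approximation; exponential convergence

## 1. Introduction

A decision maker chooses $x$ from a compact set $X$ to minimize a cost $h(x)$, while keeping a random loss $f(x,\xi)$ under control. If the loss is measured by CVaR at a confidence level $\beta\in(0,1)$, the problem is

$$
\mathrm{MnCnCV}(\beta):\qquad \min_{x\in X}\ h(x)\quad\text{s.t.}\quad \mathrm{CVaR}_\beta(f(x,\xi))\le 0 .
$$

Insisting on protection against every outcome in the support $Y$ of $\xi$ gives the robust problem

$$
\mathrm{MnCnMx}:\qquad \min_{x\in X}\ h(x)\quad\text{s.t.}\quad f(x,y)\le 0\ \text{ for all } y\in Y .
$$

When only an i.i.d. sample $\xi^1,\dots,\xi^N$ is available, one solves

$$
\mathrm{MnCnCVSA}(\beta):\qquad \min_{x\in X,\ \eta\in\mathbb R}\ h(x)\quad\text{s.t.}\quad \eta+\frac1{(1-\beta)N}\sum_{j=1}^N\bigl(f(x,\xi^j)-\eta\bigr)_+\le 0 .
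$$

Write $\hat X(\beta)$ and $\hat X$ for the solution sets of the first two problems, and $x_N$ for an optimal decision in the third.

The analysis of Anderson, Xu and Zhang (2014), henceforth AXZ, culminates in their Theorem 5, which connects all three problems. For $X$ compact and convex, it assumes:

- (a) MnCnMx is feasible;
- (b) $f$ is convex in $x$;
- (c) $f(\cdot,\xi)$ has a Lipschitz modulus whose moment generating function is finite near zero;
- (d) each $f(x,\xi)$ has a moment generating function that is finite near zero;
- (e) $h$ is Lipschitz and satisfies a growth condition.

Its conclusions are that, for each $\epsilon>0$, there are $C,\alpha>0$ such that for large $N$

$$
\mathrm{Prob}\bigl(d(x_N,\hat X(\beta))\ge\epsilon\bigr)\le Ce^{-\alpha N}, \tag{1}
$$

$$
\mathrm{Prob}\bigl(d(x_N,\hat X)\ge\epsilon\bigr)\le Ce^{-\alpha N}. \tag{2}
$$

Here $d$ is the distance from a point to a set. For (2), AXZ take $\beta$ close to 1 and add two assumptions: a Slater condition for MnCnMx, and a uniform lower bound on the tails of the losses ("consistent tail behavior").

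Our purpose is to give a short proof of this theorem. All numbering and comments refer to the 2014 preprint. We make no claim about the wording of the later journal version (Anderson et al. 2020).

### 1.1. A cautionary example

Read literally, (a)–(e) do not quite imply (1). Let $X=[0,1]$, $h(x)=-x$, $f(x,y)=xy$ and $\beta=1/2$, and let $\xi$ be uniform on $[-3,1]$. The point $0$ is robustly feasible. The upper half of the distribution of $\xi$ has mean zero, so every $x\in X$ satisfies the CVaR constraint with equality, and $\hat X(\beta)=\{1\}$. Conditions (a)–(e) all hold.

For $N=2k$ the sampled constraint is $xM\le0$, where $M$ is the mean of the $k$ largest observations. The $k$th smallest observation $T$ exceeds $-1$ with probability $\frac12\bigl(1-\binom{2k}{k}4^{-k}\bigr)\ge\frac14$. Given $T$, the $k$ observations above it form a uniform sample from $(T,1)$, so $M$ is symmetric about $(T+1)/2$. Hence $M>0$, and so $x_N=0$, with probability at least $1/8$ for every even $N$. This contradicts (1).

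The cause lies in Step 1 of the proof in AXZ, which infers from (a) that the CVaR constraint can be satisfied strictly. The inference is valid for losses without atoms, which is the case suggested by the discussion of CVaR in their Section 2. On that reading we prove their theorem in its entirety. When atoms are allowed, we determine exactly when (1) fails under (a)–(e), and prove it in all other cases.

### 1.2. Earlier approaches

AXZ obtain (1) from the uniform large deviation theorem of Shapiro and Xu (2008). They move $x_N$ back into the true feasible set, bound the displacement and treat several cases. They then obtain (2) through their Theorems 1, 3 and 4, which pass from tail estimates to convergence of feasible sets and on to stability of solutions.

Exponential bounds for sampled stochastic programs go back at least to Kaniovski et al. (1995). Wang and Ahmed (2008) treat expected value constraints, including CVaR constraints. Sun et al. (2014) and Cherukuri (2022) combine uniform deviation bounds with sensitivity results, for stationary points and variational inequalities respectively. Oliveira and Thompson (2017) use chaining to obtain explicit finite sample bounds under Hölder continuity and metric regularity. For sampled minimax problems, Assif et al. (2019) use compactness and the definition of the support to dispense with convexity, much as we do for (2).

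The proof given here never estimates the difference between the true and the sampled CVaR. It shows only that a compact set of infeasible decisions is very likely to remain infeasible after sampling. A change of variable makes the robust problem a special case of this statement, so the limit $\beta\to1$ needs no separate analysis.

The ingredients are classical. The covering by local minima is the consistency argument of Wald (1949), and compactifying a parameter in order to use it is a device found in Kiefer and Wolfowitz (1956). Our change of variable normalizes the scaled forms of CVaR in Nemirovski and Shapiro (2006) and Mafusalov and Uryasev (2018). From AXZ we keep the step of moving an optimal solution slightly towards a strictly feasible point. Our contribution is the combination of these ideas and the description of the exceptional level.

### 1.3. Plan of the paper

Section 2 rescales the constraint, and Section 3 states the covering result. Section 4 gives the main theorem and then examines the exceptional level. Proofs are collected in the appendix.

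## 2. Foundations and a rescaled CVaR constraint

The following *standing assumptions* hold throughout.

- The set $X\subset\mathbb R^n$ is compact, and $h:X\to\mathbb R$ and $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are continuous.
- The random vector $\xi$ takes values in its support $Y$. In particular, every open set that meets $Y$ has positive probability.
- The robust feasible set $\mathcal G:=\{x\in X: f(x,y)\le0\text{ for all }y\in Y\}$ is nonempty.

Expectations may equal $+\infty$. For $\beta\in(0,1)$ we use the formula of Rockafellar and Uryasev (2000), as AXZ do:

$$
\mathrm{CVaR}_\beta(f(x,\xi))=\min_{\eta\in\mathbb R}\Phi_\beta(x,\eta),\qquad
\Phi_\beta(x,\eta):=\eta+\frac{\mathbb E[(f(x,\xi)-\eta)_+]}{1-\beta}.
$$

The feasible set of $\mathrm{MnCnCV}(\beta)$ is thus

$$
\mathcal G(\beta):=\{x\in X:\Phi_\beta(x,\eta)\le0\text{ for some }\eta\}.
$$

We put $\mathcal G(1):=\mathcal G$. Let $\mathcal G_N(\beta)$ be the corresponding set for the empirical distribution of the sample. For $\beta<1$ it consists of the feasible decisions of $\mathrm{MnCnCVSA}(\beta)$. For $\beta=1$ it is given by the scenario constraints $f(x,\xi^j)\le0$, $j=1,\dots,N$, of Calafiore and Campi (2005).

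The function $\Phi_\beta$ has two inconvenient features: $\eta$ is unbounded, and the formula is singular at $\beta=1$. We remove both by working with

$$
g_\beta(x,\lambda,y):=\bigl(\lambda+(1-\lambda)f(x,y)\bigr)_+-(1-\beta)\lambda,\qquad \lambda\in[0,1].
$$

This function is continuous and is bounded below by $-1$.

**Lemma 1.** *For $\beta\in(0,1]$ and $x\in X$,*

$$
\begin{aligned}
x\in\mathcal G(\beta)&\iff \mathbb E[g_\beta(x,\lambda,\xi)]\le0\ \text{ for some }\lambda\in[0,1],\\
x\in\mathcal G_N(\beta)&\iff \textstyle\sum_{j=1}^N g_\beta(x,\lambda,\xi^j)\le0\ \text{ for some }\lambda\in[0,1].
\end{aligned}
$$

*Both sets are compact and contain $\mathcal G$.*

The only probability estimate we need is the following form of the bound of Chernoff (1952).

**Lemma 2.** *Let $W^1,W^2,\dots$ be independent copies of a real random variable $W$. Suppose that $\mathbb E[e^{-sW}]<\infty$ for some $s>0$ and that $\mathbb E[W]>0$. Then there is $\alpha>0$ such that*

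$$
\mathrm{Prob}(W^1+\dots+W^N\le0)\le e^{-\alpha N}\qquad\text{for all }N\ge1 .
$$

The moment condition holds automatically if $W$ is bounded below.

## 3. Approximation of the feasible set

The next result says that sampling is unlikely to admit any point of a compact infeasible set, even if the confidence level is lowered a little.

**Proposition 1.** *Let $b\in(0,1]$, and let $K\subset X$ be compact and disjoint from $\mathcal G(b)$. Then there are $\beta_0\in(0,b)$ and $C,\alpha>0$ such that*

$$
\mathrm{Prob}\bigl(K\cap\mathcal G_N(\beta)\ne\emptyset\bigr)\le Ce^{-\alpha N}
\qquad\text{for all }\beta\in(\beta_0,1]\text{ and }N\ge1 .
$$

No moment assumption is required. An infeasible point is admitted only when a sample average of $g_\beta$ is too small, and $g_\beta$ is bounded below.

## 4. Optimization with sampled CVaR constraints

For $\beta\in(0,1]$, let $\hat\vartheta(\beta)$ and $\hat X(\beta)$ be the minimum value and the set of minimizers of $h$ on $\mathcal G(\beta)$. The robust problem has value $\hat\vartheta:=\hat\vartheta(1)$ and solution set $\hat X=\hat X(1)$. Let $x_N$ be any minimizer of $h$ on $\mathcal G_N(\beta)$, chosen as a measurable function of the sample. By Lemma 1 all these minima are attained, and $\hat\vartheta(\beta)\le\hat\vartheta$.

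**Definition 1.** A level $\beta\in(0,1)$ is *strictly feasible* if $\Phi_\beta(x,\eta)<0$ for some $(x,\eta)\in X\times\mathbb R$. It is *exceptional* if it is not strictly feasible and $\hat\vartheta(\beta)<\hat\vartheta$.

**Theorem 1.** *Let the standing assumptions hold, and let $\epsilon>0$.*

*(i) Suppose that $X$ is convex, that $f(\cdot,y)$ is convex for each $y\in Y$, and that for each $x\in X$ there is $s>0$ with $\mathbb E[e^{sf(x,\xi)}]<\infty$. If $\beta\in(0,1)$ is not exceptional, then there are $C,\alpha>0$ such that*

$$
\mathrm{Prob}\bigl(d(x_N,\hat X(\beta))\ge\epsilon\bigr)\le Ce^{-\alpha N}\qquad\text{for all }N\ge1 .
$$

*(ii) Under the standing assumptions alone, there are $\beta_0\in(0,1)$ and $C,\alpha>0$ such that*

$$
\mathrm{Prob}\bigl(d(x_N,\hat X)\ge\epsilon\bigr)\le Ce^{-\alpha N}\qquad\text{for all }\beta\in(\beta_0,1]\text{ and }N\ge1 .
$$

In comparison with AXZ, part (i) drops (c), uses only the upper tail in (d), and replaces (e) by continuity of $h$. Part (ii) also drops convexity, (d), the Slater condition and consistent tail behavior, and its constants do not depend on $\beta$. As in AXZ, the constants are not explicit.

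### 4.1. The exceptional level

The following result is not used in proving Theorem 1. It shows that the restriction in part (i) loses no true case of the original statement.

**Proposition 2.** *Let the standing assumptions hold.*

*(i) If some $\bar x\in\mathcal G$ satisfies $\mathrm{Prob}(f(\bar x,\xi)=0)<1-\beta$, then $\beta$ is strictly feasible.*

*(ii) At most one level is exceptional.*

*(iii) Suppose that the convexity and moment assumptions of Theorem 1(i) hold, and that $\mathbb E[\max_{x\in X}|f(x,\xi)|]<\infty$. If $\beta$ is exceptional, then for some $\epsilon>0$*

$$
\lim_{N\to\infty}\frac1N\log\mathrm{Prob}\bigl(d(x_N,\hat X(\beta))\ge\epsilon\bigr)=0 .
$$

By part (i), there is no exceptional level if a single robustly feasible decision has a loss without atoms, or if MnCnMx has a Slater point. The integrability condition in part (iii) follows from (c) and (d). Hence, under the hypotheses of AXZ, a bound of the form (1) holds for every $\epsilon>0$ if and only if $\beta$ is not exceptional. In Section 1.1 the exceptional level is $1/2$.

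## 5. Conclusion

After rescaling, the CVaR constraints and the robust constraint form one family of expectation constraints on a compact set, with an integrand that is bounded below. Both conclusions of the theorem of AXZ then follow from one covering argument together with one comparison point. For the robust limit, that point is feasible for every sample. For a fixed level that is not exceptional, convexity and an exponential moment are used only to supply it. The explicit error bounds in Theorems 1–4 of AXZ are neither needed nor reproved here.

## 6. Appendix

**Proof of Lemma 1.** Let $\beta<1$. The inequality $\Phi_\beta(x,\eta)\le0$ forces $\eta\le0$. The numbers $\eta\le 0$ are exactly those of the form $-\lambda/(1-\lambda)$ with $\lambda\in[0,1)$, and under this substitution

$$
\mathbb E[g_\beta(x,\lambda,\xi)]=(1-\beta)(1-\lambda)\,\Phi_\beta(x,\eta).
$$

The value $\lambda=1$ adds no solutions, since $g_\beta(x,1,y)=\beta>0$.

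For $\beta=1$, the inequality $\mathbb E[g_1(x,\lambda,\xi)]\le0$ says that $\lambda+(1-\lambda)f(x,\xi)\le0$ almost surely. This holds for some $\lambda$ exactly when $f(x,\xi)\le0$ almost surely. Since $\{y:f(x,y)>0\}$ is open, that is equivalent to $x\in\mathcal G$.

By Fatou's lemma, $\{(x,\lambda)\in X\times[0,1]:\mathbb E[g_\beta(x,\lambda,\xi)]\le0\}$ is closed, so its projection $\mathcal G(\beta)$ is compact. The same arguments apply to the empirical distribution. Taking $\lambda=0$ shows that both sets contain $\mathcal G$. ∎

**Proof of Lemma 2.** As $t$ decreases from $s$ to $0$, the variable $(1-e^{-tW})/t$ increases to $W$, and it is integrable at $t=s$. By monotone convergence its mean is positive for some $t>0$, so $\mathbb E[e^{-tW}]=e^{-\alpha}$ with $\alpha>0$. Markov's inequality gives $\mathrm{Prob}(\sum_jW^j\le0)\le\mathbb E[e^{-t\sum_jW^j}]=e^{-\alpha N}$. ∎

**Proof of Proposition 1.** We may assume that $K\neq\emptyset$. For $u\in S:=K\times[0,1]$ and $r\in(0,b)$, put

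$$
W_{u,r}(y):=\min\{g_b(v,y):v\in S,\ \|v-u\|\le r\}-r .
$$

This function is continuous in $y$, is at least $-2$, and increases to $g_b(u,y)$ as $r\downarrow0$. Lemma 1 gives $\mathbb E[g_b(u,\xi)]>0$. By monotone convergence, $\mathbb E[W_{u,r}(\xi)]>0$ for some $r=r(u)$.

Finitely many of the open balls with center $u$ and radius $r(u)$ cover $S$. Denote their radii by $r_1,\dots,r_C$ and the associated functions by $W_1,\dots,W_C$, and set $\beta_0:=b-\min_ir_i$. If $\beta>\beta_0$ and $v=(x,\lambda)\in S$ lies in the $i$th ball, then

$$
g_\beta(v,y)=g_b(v,y)+(\beta-b)\lambda\ \ge\ g_b(v,y)-r_i\ \ge\ W_i(y).
$$

So by Lemma 1, if $K$ meets $\mathcal G_N(\beta)$, then $\sum_jW_i(\xi^j)\le0$ for some $i$. By Lemma 2, the $i$th of these $C$ events has probability at most $e^{-\alpha_iN}$ for some $\alpha_i>0$. Take $\alpha:=\min_i\alpha_i$. ∎

**Proof of Theorem 1.** Fix $b\in(0,1]$. On the compact set $\{x\in\mathcal G(b):d(x,\hat X(b))\ge\epsilon\}$ the continuous function $h$ exceeds $\hat\vartheta(b)$. Hence, for some $\delta>0$, the compact set

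$$
K:=\{x\in X:\ d(x,\hat X(b))\ge\epsilon,\ \ h(x)\le\hat\vartheta(b)+\delta\}
$$

is disjoint from $\mathcal G(b)$. Take $\beta_0,C,\alpha$ from Proposition 1.

Let $z\in X$ satisfy $h(z)\le\hat\vartheta(b)+\delta$. If $z\in\mathcal G_N(\beta)$, then $h(x_N)\le h(z)$, and so $d(x_N,\hat X(b))\ge\epsilon$ implies $x_N\in K\cap\mathcal G_N(\beta)$. Therefore, for all $\beta\in(\beta_0,1]$ and $N\ge1$,

$$
\mathrm{Prob}\bigl(d(x_N,\hat X(b))\ge\epsilon\bigr)\le Ce^{-\alpha N}+\mathrm{Prob}\bigl(z\notin\mathcal G_N(\beta)\bigr). \tag{3}
$$

It remains to choose $b$ and $z$.

*Part (i).* Take $b=\beta$. If $\hat\vartheta(\beta)=\hat\vartheta$, choose $z\in\hat X$. The last term of (3) then vanishes, because $\mathcal G\subset\mathcal G_N(\beta)$.

Otherwise $\beta$ is strictly feasible, so $\Phi_\beta(\bar x,\bar\eta)<0$ for some $(\bar x,\bar\eta)$. Choose $x^*\in\hat X(\beta)$ and $\eta^*$ with $\Phi_\beta(x^*,\eta^*)\le0$. Put $(z,\eta):=(1-t)(x^*,\eta^*)+t(\bar x,\bar\eta)$, with $t\in(0,1)$ so small that $h(z)\le\hat\vartheta(\beta)+\delta$. Since $\Phi_\beta$ is jointly convex, the variable

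$$
W:=-\eta-\frac{(f(z,\xi)-\eta)_+}{1-\beta}
$$

has mean $-\Phi_\beta(z,\eta)>0$. Also, $e^{-s(1-\beta)W}$ is at most a constant multiple of $1+e^{sf(z,\xi)}$, which is integrable for some $s>0$. If $z\notin\mathcal G_N(\beta)$, then the $N$ sampled values of $W$ have a negative sum. Lemma 2 thus bounds the last term of (3) by $e^{-\alpha'N}$ for some $\alpha'>0$. The result follows with constants $C+1$ and $\min(\alpha,\alpha')$.

*Part (ii).* Take $b=1$ and $z\in\hat X$. Again the last term of (3) vanishes. ∎

**Proof of Proposition 2.** *Part (i).* We have $f(\bar x,\xi)\le0$, so $p:=\mathrm{Prob}(f(\bar x,\xi)>\eta)$ is less than $1-\beta$ for some $\eta<0$ close to zero. Then

$$
\Phi_\beta(\bar x,\eta)\le\eta\Bigl(1-\frac p{1-\beta}\Bigr)<0 .
$$

*Part (ii).* It suffices to show that

$$
b\text{ is not strictly feasible}\quad\Longrightarrow\quad\mathcal G(\beta)=\mathcal G\ \text{ for all }\beta\in(b,1), \tag{4}
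$$

since then no level above an exceptional one is exceptional. Let $x\in\mathcal G(\beta)$. For some $\eta\le0$ we have $\Phi_\beta(x,\eta)\le0\le\Phi_b(x,\eta)$. As $b<\beta$, this forces $\mathbb E[(f(x,\xi)-\eta)_+]=0$. Hence $f(x,\xi)\le\eta\le0$ almost surely, and $x\in\mathcal G$.

*Part (iii).* We use a change of measure, as is usual for large deviation lower bounds. Let $P$ be the law of $\xi$, and let

$$
D:=\{w\in L^\infty(P):\ 0\le w\le(1-\beta)^{-1},\ \mathbb E_P[w]=1\},
$$

which is convex and weak\* compact. We need two standard facts.

- For $Z\in L^1(P)$, we have $\mathrm{CVaR}_\beta(Z)=\max_{w\in D}\mathbb E_P[wZ]$ (Shapiro et al. 2009, Chapter 6).
- For a separately continuous convex–concave function on a product of compact convex subsets of topological vector spaces, $\min\max=\max\min$ (Sion 1958).

The second fact applies to $(x,w)\mapsto\mathbb E_P[wf(x,\cdot)]$ on $X\times D$, where continuity in $x$ follows by dominated convergence. Since $\beta$ is not strictly feasible, the two facts give $w\in D$ with $\mathbb E_P[wf(x,\cdot)]\ge0$ for all $x\in X$.

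Fix $t\in(0,1)$. Let $Q$ have density $q:=1-t+tw$ with respect to $P$, and put $b:=(1-t)\beta$. Then

$$
(1-b)w=tw+(1-t)(1-\beta)w\le q .
$$

Hence, for all $x\in X$ and $\eta\in\mathbb R$,

$$
\eta+\frac{\mathbb E_Q[(f(x,\cdot)-\eta)_+]}{1-b}\ \ge\ \eta+\mathbb E_P[w(f(x,\cdot)-\eta)]\ =\ \mathbb E_P[wf(x,\cdot)]\ \ge\ 0 .
$$

So $b$ is not strictly feasible under $Q$. Because $1-t\le q\le1+t/(1-\beta)$, the law $Q$ has support $Y$ and inherits the moment assumption. By (4), the CVaR problem at level $\beta$ under $Q$ has feasible set $\mathcal G$. Its solution set is therefore $\hat X$, and $\beta$ is not exceptional for $Q$. Theorem 1(i) now gives $Q^N(d(x_N,\hat X)<\epsilon)\to1$ for every $\epsilon>0$.

Under $P$, the compact sets $\hat X$ and $\hat X(\beta)$ are disjoint, because $\hat\vartheta(\beta)<\hat\vartheta$. Let $2\epsilon>0$ be the least distance between their points. Then

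$$
P^N\bigl(d(x_N,\hat X(\beta))\ge\epsilon\bigr)\ \ge\ P^N\bigl(d(x_N,\hat X)<\epsilon\bigr)\ \ge\ \Bigl(1+\frac t{1-\beta}\Bigr)^{-N}Q^N\bigl(d(x_N,\hat X)<\epsilon\bigr).
$$

Take logarithms, divide by $N$, let $N\to\infty$, and then let $t\downarrow0$. ∎
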